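\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{fullpage}

\newcommand{\sL}{\mathcal L}
\newcommand{\sH}{\mathcal H}
\newcommand{\sQ}{\mathcal Q}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{poltoratski}{Theorem (Poltoratski)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Riccati Gains for Conservative Systems]{On the Limits of Approximate Riccati Gains for Conservative Systems in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
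We study the infinite-horizon LQR gain of an energy-conserving system when its semigroup is replaced by convergent contractive approximations. The system has finitely many inputs and outputs, the control operator is admissible but may be unbounded, and the bounded observation vanishes on the part of the state space that is decoupled from the control. No stabilizability is assumed. If the observation does not see absolutely continuous spectrum, the gains of every consistent contractive scheme converge in norm to the optimal gain. If it does, no energy-conserving scheme with singular (for example, discrete) spectrum converges to the optimal gain, even weakly. For a single input, all of these energy-conserving schemes nevertheless converge in norm to one and the same limit. We identify this limit explicitly through its return difference, and we determine all return differences that contractive schemes can produce in the limit. The theory is then applied to undamped and weakly damped waves. For undamped waves with a smooth actuator and a collocated displacement cost, finite element gains converge at the optimal order. Their limit is the optimal gain on a bounded interval, and a non-optimal gain for the Klein--Gordon equation on the whole space.
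\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Feedback laws for vibrating structures and acoustic fields are usually designed on a finite-dimensional model. In the linear quadratic regulator (LQR) approach, one minimizes
\begin{equation}\label{eqn: cost}
\int_0^\infty \left(|Cz(t)|^2+|u(t)|^2\right)dt \qquad\text{subject to}\qquad \frac{dz}{dt}=Az+Bu,\quad z(0)=z_0 .
\end{equation}
When $B$ is bounded and the cost can be made finite, the optimal control is $u=-Kz$. The \emph{gain} is $K=B^*\Sigma$, where $\Sigma$ is the smallest non-negative solution of the operator-valued Riccati equation
\begin{equation}\label{eqn: ARE}
A^*\Sigma+\Sigma A-\Sigma BB^*\Sigma+C^*C=0 .
\end{equation}
What one computes is the gain $K_n$ of an approximate system $(A_n,B_n,C_n)$ whose semigroup $S_n(t)$ converges to the semigroup $S(t)$ generated by $A$. This work asks what $K_n$ converges to when $A$ is skew-adjoint, so that the uncontrolled system conserves energy. It turns out that $K_n$ can converge in norm, and at the optimal rate, to something other than $K$.

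\subsection{Existing Approximation Theory}

The classical convergence theorems for \eqref{eqn: ARE} \cite{gibson79,bankskunisch,ito,kappelsalamon} require the approximate systems to be stabilizable, or output stable, uniformly in $n$. Rates for parabolic problems are given in \cite{kroller,lasiecka,burnscheung}. Cheung \cite{cheung} bounds the Riccati error by the semigroup error without assuming analyticity. For the differential Riccati equation on a compact time interval, this requires no stability. For \eqref{eqn: ARE}, the bound is a multiple of
\begin{equation}\label{eqn: semigroup error}
\int_0^\infty e^{-\alpha t}\norm{S(t)-S_n(t)}_{\sL(Z,H)}\,dt ,
\end{equation}
where $Z$ is compactly embedded in the state space $H$, and the semigroups are assumed to be exponentially stable. The wave experiment in \cite{cheung} shows optimal rates with a damping coefficient of only $10^{-4}$. This raises the question of whether damping is needed at all.

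Without damping, an infinite-dimensional system cannot be exponentially stabilized by compact feedback \cite{gibson80}. Standard discretizations of waves also lose uniform stability and observability \cite{banksitowang,infante}. Numerical viscosity is one remedy \cite{ramdani}, and \cite{trelat} surveys the subject. The works closest to ours are those of Oostveen, Curtain and Ito \cite{oostveen} and of Zwart, Morris and Iftime \cite{zwart}. They give sufficient conditions for the convergence of Riccati solutions, respectively of costs, for systems that are only asymptotically stabilizable. The LQR problems for long and for infinite strings of systems are compared in \cite{strings}. We are not aware of earlier work that gives a spectral criterion for the convergence of the gains of conservative systems, or that identifies the limit when it is not the optimal gain.

One special case is well known. If $A^*=-A$ and $C=B^*$, then $\Sigma=I$ solves \eqref{eqn: ARE}; see \cite{balakrishnan,hastir}. Other closed-form solutions for mechanical systems appear in \cite{hanks}.

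\subsection{Contributions of This Work}

We assume that $A$ is skew-adjoint, that there are finitely many inputs and outputs, that $B$ is admissible, and that $C$ is bounded. We also assume that $C$ vanishes on the part of $H$ that is decoupled from the control, which is automatic for approximately controllable systems. A \emph{scheme} is a consistent approximation by contraction semigroups. It is \emph{reflecting} if each $A_n$ is skew-adjoint and has no absolutely continuous spectrum. Energy-conserving finite element methods are reflecting, and so are truncations of an unbounded domain by a reflecting wall. Precise definitions are given in \S\ref{section: setting}.

Let $K^0$ be the optimal gain and let $H_{ac}$ be the absolutely continuous subspace of $A$. Our results are as follows.
\begin{enumerate}
\item If $C$ vanishes on $H_{ac}$, then $\norm{K_n-K^0}\to0$ for every scheme. Otherwise, no reflecting scheme converges to $K^0$, even weakly (Theorem \ref{theorem: dichotomy}).
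\item For a single input, the gains of \emph{all} reflecting schemes converge in norm to the same operator $K^\sharp$ (Theorem \ref{theorem: universal}). Let $G_\pm(\omega)=C(i\omega\pm0-A)^{-1}B$. The gain $K^0$ is determined by the identity
$$
|1+K^0(i\omega+0-A)^{-1}B|^2=1+|G_+(\omega)|^2 .
$$
For $K^\sharp$, the right-hand side is replaced by the larger root $t$ of
$$
t^2-\left(2+|G_+|^2+|G_-|^2\right)t+|1+G_-^*G_+|^2=0 .
$$
The right-hand sides that arise from arbitrary schemes are exactly the measurable functions between these two.
\item For undamped second-order systems with a collocated displacement cost and a smooth actuator, the limit of the Galerkin gains has a closed form, and the error is bounded by that of the Ritz projection (Theorem \ref{theorem: rates}). No separation of eigenvalues and no controllability are required.
\end{enumerate}

In particular, no bound of the type \eqref{eqn: semigroup error} for $K_n-K^0$ can hold for all bounded semigroups. The second result also has a positive reading. Under our hypotheses, the optimal single-input feedback for a large reflecting structure becomes independent of its distant boundary, although it is not the optimal feedback for the infinite structure.

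We work with the return difference and its spectral factorization, following Kalman \cite{kalman} and, in infinite dimensions, \cite{weiss}. The independence of $K^\sharp$ from the scheme comes from a harmonicity argument. The same mechanism explains why boundary values of Herglotz functions with singular spectrum follow a Cauchy law; see Aizenman and Warzel \cite{aizenman}. In structural control, the idea of basing a design on a local, frequency-averaged response goes back at least to MacMartin and Hall \cite{macmartin}.

\subsection{Organization of the Paper}

Section \ref{section: setting} defines gains and schemes. Section \ref{section: dichotomy} passes to the limit in the Riccati equation and decides when the limit is optimal. Section \ref{section: universal} identifies the limits for a single input. Section \ref{section: models} treats model wave problems and shows that two of the hypotheses cannot be dropped. Three technical lemmas are proved in Appendix \ref{section: appendix}.

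\section{Problem Setting}\label{section: setting}

We first fix notation and derive the basic identities for solutions of \eqref{eqn: ARE}. We then define the gain in a way that does not require \eqref{eqn: ARE} to be solvable, and describe the approximations to be studied.

\subsection{Notation}

Let $H$ be a separable complex Hilbert space, and let $U$ and $Y$ be finite-dimensional Hilbert spaces. Operators from or into $U$ or $Y$ are measured in the Hilbert--Schmidt norm, written $\norm{\cdot}$, or $|\cdot|$ for matrices. For a bounded sequence in $\sL(H,U)$, weak convergence $K_n\wto K$ means that $K_nz\to Kz$ for every $z\in H$.

A \emph{system} on $H$ is a triple $(A,B,C)$ with the following properties. The operator $A$ generates a contraction semigroup $S(t)$, and $C\in\sL(H,Y)$. The control operator is $B=(1-A)B_0$ with $B_0\in\sL(U,H)$, in the sense that $B^*=B_0^*(1-A^*)$ on $\mathcal D(A^*)$. Finally, $B$ is \emph{admissible} \cite{tucsnak}: the map $z\mapsto B^*S^*(\cdot)z$ extends to a bounded operator from $H$ to $L^2(0,1;U)$. The state $z(t)\in H$ then depends continuously on $t$ and on $u\in L^2(0,t;U)$. Every bounded $B$ is admissible.

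With $R(s):=(s-A)^{-1}$, we have
\begin{equation}\label{eqn: RB}
R(s)B=B_0+(1-s)R(s)B_0 .
\end{equation}
The \emph{transfer function}, and the \emph{return difference} of an operator $K\in\sL(H,U)$, are
$$
G(s):=CR(s)B,\qquad W(s):=I+KR(s)B .
$$
They are defined for $\re s>0$. If $A$ is skew-adjoint, they are defined for all $\re s\ne0$, and $R(-\bar s)=-R(s)^*$.

We write $F_\pm(\omega):=\lim_{\epsilon\downarrow0}F(\pm\epsilon+i\omega)$ and $d\nu:=d\omega/(\pi(1+\omega^2))$. Convergence in measure refers to $\nu$. We denote by $\sH^p$ the Hardy space of the disc, transported to the right or left half-plane by the Cayley map. Its norm is the $L^p(\nu)$ norm of the boundary values. By Lemma \ref{lemma: hardy}, the entries of $G$ and $W$ lie in $\sH^{1/2}$, and
$$
\ell:=\log\det(I+G_+^*G_+)\in L^2(\nu).
$$

\subsection{Identities for Solutions of the Riccati Equation}

\begin{lemma}\label{lemma: identities}
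Let $(A,B,C)$ be a system with $B$ bounded, let $\Sigma\in\sL(H)$ be a non-negative solution of \eqref{eqn: ARE}, and let $K=B^*\Sigma$. For $s$ in the resolvent set of $A$ and $u\in U$, put
$$
z:=R(s)Bu,\qquad p:=\Sigma z,\qquad f:=\left(K^*W(s)-C^*G(s)\right)u .
$$
Then $p\in\mathcal D(A^*)$, and
\begin{gather}
(s+A^*)p=f,\qquad B^*p=(W(s)-I)u, \label{eqn: costate}\\
|W(s)u|^2-|u|^2-|G(s)u|^2=2\re s\,\ip{\Sigma z,z}. \label{eqn: kalman}
\end{gather}
If $\Sigma$ is of trace class, then for every polynomial $\chi$ and for $\re s>0$,
\begin{gather}
\norm{K\chi(R(1))}\le\norm{C\chi(R(1))}, \label{eqn: gain bound}\\
\re s\,\norm{p}^2\le\norm{f}\norm{p}+\frac{\norm{C}^2|W(s)u|^2}{4\re s}. \label{eqn: costate bound}
\end{gather}
\end{lemma}

\begin{proof}
The weak form of \eqref{eqn: ARE} shows that $\Sigma$ maps $\mathcal D(A)$ into $\mathcal D(A^*)$, and that $A^*\Sigma z=-\Sigma Az+K^*Kz-C^*Cz$. Substituting $Az=sz-Bu$ gives the first identity in \eqref{eqn: costate}. The second is the definition of $W$. The same substitution in $2\re\ip{\Sigma z,Az}=|Kz|^2-|Cz|^2$ gives \eqref{eqn: kalman}.

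The operator $Q=\chi(R(1))$ commutes with $A$. Thus $\Pi=Q^*\Sigma Q$ satisfies $A^*\Pi+\Pi A=Q^*(K^*K-C^*C)Q$, and Lemma \ref{lemma: trace} gives \eqref{eqn: gain bound}.

Let $a=\ip{\Sigma z,z}$. If $a=0$, then $p=0$. Otherwise $\Pi=\Sigma-a^{-1}pp^*$ is non-negative by the Cauchy--Schwarz inequality, and Lemma \ref{lemma: trace} gives
$$
\norm K^2-\norm C^2-2a^{-1}\re\ip{A^*p,p}\le0 .
$$
Since $A^*p=f-sp$, we obtain $\re s\norm p^2\le\norm f\norm p+a\norm C^2/2$. By \eqref{eqn: kalman}, $a\le|W(s)u|^2/(2\re s)$, and \eqref{eqn: costate bound} follows.
\end{proof}

The last two estimates involve neither the size of $\Sigma$ nor a decay rate. They will take the place of uniform stabilizability.

\subsection{The Gain of a System}\label{subsection: gain}

Let $(A,B,C)$ be a system, let $\delta>0$, and insert the discount factor $e^{-2\delta t}$ in \eqref{eqn: cost}. Define
$$
(\Psi z_0)(t):=e^{-\delta t}CS(t)z_0,\qquad g(t):=e^{-\delta t}\left(B^*S^*(t)C^*\right)^* .
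$$
The operator $\Psi:H\to L^2(0,\infty;Y)$ is Hilbert--Schmidt, and $g\in L^1\cap L^2$ by admissibility. Let $\mathbb F$ be convolution with $g$ on $L^2(0,\infty)$. In terms of $\tilde u=e^{-\delta t}u$, the discounted cost is $\norm{\Psi z_0+\mathbb F\tilde u}^2+\norm{\tilde u}^2$. Its minimizer $\tilde u=-\mathbb F^*(I+\mathbb F\mathbb F^*)^{-1}\Psi z_0$ is continuous, with initial value $-K_\delta z_0$, where
\begin{equation}\label{eqn: discounted gain}
K_\delta z_0:=\int_0^\infty g(t)^*\left[(I+\mathbb F\mathbb F^*)^{-1}\Psi z_0\right](t)\,dt .
\end{equation}
By the principle of optimality, the optimal control is $u(t)=-K_\delta z(t)$.

If $B$ is bounded, then $K_\delta=B^*\Sigma_\delta$ with $\Sigma_\delta=\Psi^*(I+\mathbb F\mathbb F^*)^{-1}\Psi$. This optimal cost operator is of trace class, and it solves \eqref{eqn: ARE} with $A-\delta$ in place of $A$ \cite{curtain}. If $B$ is unbounded, consider the bounded operators $B^{(j)}:=jR(j)B$. Replacing $B$ by $B^{(j)}$ amounts to replacing $C^*$ by $jR(j)^*C^*$ in the definition of $g$, so that $g^{(j)}\to g$ in $L^1\cap L^2$. Hence, as $j\to\infty$,
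\begin{equation}\label{eqn: regularization}
\|K_\delta^{(j)}-K_\delta\|\to0,\qquad G^{(j)}\to G\ \text{ uniformly on }\re s\ge\delta .
\end{equation}
In both cases, \eqref{eqn: gain bound} with $\chi=1$ shows that $\norm{K_\delta}\le\norm C$.

\begin{definition}
A \emph{gain} of a system is a weak limit of $K_\delta$ along a sequence $\delta\downarrow0$.
\end{definition}

Every system therefore has a gain, and every gain satisfies $\norm K\le\norm C$. The next result shows that this definition agrees with the usual one.

\begin{proposition}
Let $K$ be a gain. If the cost \eqref{eqn: cost} can be made finite for an initial state $z_0$, then its optimal control satisfies $u=-Kz$. In particular, if $B$ is bounded and \eqref{eqn: ARE} has a non-negative solution, then $K=B^*\Sigma$ for the smallest such solution.
\end{proposition}

\begin{proof}
Let $u_\delta$ and $z_\delta$ be the discounted optimal control and state. The squared $L^2$ norm of $e^{-\delta t}(u_\delta,Cz_\delta)$ is at most the minimum of \eqref{eqn: cost}. Each weak cluster point as $\delta\downarrow0$ is an input-output pair for the initial state $z_0$, so it is the unique optimal pair. The norms then converge as well, and the convergence is strong. Thus $z_\delta(t)\to z(t)$ for every $t$, and we may pass to the limit in $u_\delta=-K_\delta z_\delta$. The last claim follows by comparing the two feedback laws at $t=0$.
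\end{proof}

\subsection{The Exact System and Its Abstract Approximation}

From now on, $(A,B,C)$ is a fixed system with $A$ \emph{skew-adjoint}. Let $H_B$ be the closed span of the vectors $R(s)Bu$ with $\re s\ne0$ and $u\in U$. By \eqref{eqn: RB}, it is the smallest subspace that reduces $A$ and contains the range of $B_0$. Unless stated otherwise, we assume that
\begin{equation}\label{eqn: assumption}
C=0\quad\text{on }H_B^\perp .
\end{equation}

\begin{definition}
A \emph{scheme} is a sequence of systems $(A_n,B_n,C_n)$ on closed subspaces $H_n\subset H$ such that
$$
S_n(t)z\to S(t)z\quad\forall z\in H,\ t\ge0,\qquad \norm{B_{0,n}-B_0}\to0,\qquad\norm{C_n-C}\to0 .
$$
Here operators on $H_n$ are extended by zero on $H_n^\perp$. The scheme is \emph{reflecting} if every $A_n$ is skew-adjoint on $H_n$ and has no absolutely continuous spectrum.
\end{definition}

Objects attached to the $n$th system carry the index $n$, and $K_n$ denotes any one of its gains. The admissibility constants of $B_n$ need not be bounded in $n$.

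The vectors $S_n^*(t)z$ converge weakly to $S^*(t)z$, and their norms are at most $\norm z=\norm{S^*(t)z}$. They therefore converge strongly. It follows that
\begin{equation}\label{eqn: resolvents}
R_n(s)\to R(s),\quad R_n(s)^*\to R(s)^*\ \text{ strongly},\qquad R_n(s)B_n\to R(s)B,\qquad G_n(s)\to G(s)
\end{equation}
for $\re s>0$. If the $A_n$ are skew-adjoint, this holds for all $\re s\ne0$.

\subsection{Spectral Representation and Poltoratski's Theorem}

Let $E$ be the spectral measure of $-iA$, and let $\mu:=\tr B_0^*E(\cdot)B_0$. Write $\mu=\mu_{ac}+\mu_s$, and let $\mu'$ be the density of $\mu_{ac}$. By the spectral theorem, $H_B=\int^\oplus H_\xi\,d\mu(\xi)$, where $A$ acts as multiplication by $i\xi$ and $(B_0u)(\xi)=b(\xi)u$ with $b(\xi):U\to H_\xi$ surjective. For $z\in H_B$ and $K\in\sL(H,U)$, we write
$$
Cz=\int c(\xi)z(\xi)\,d\mu,\qquad Kz=\int k(\xi)z(\xi)\,d\mu .
$$
Then $\norm C^2=\int|c|^2d\mu$ by \eqref{eqn: assumption}, and $\norm{K|_{H_B}}^2=\int|k|^2d\mu$. Moreover,
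\begin{equation}\label{eqn: cauchy}
G(s)=\int\frac{1-i\xi}{s-i\xi}\,cb\,d\mu,\qquad W(s)=I+\int\frac{1-i\xi}{s-i\xi}\,kb\,d\mu .
\end{equation}
In particular, $W(s)\to I$ as $s\to+\infty$. By \eqref{eqn: RB} and Fatou's theorem, for almost every $\omega$,
\begin{equation}\label{eqn: jump}
G_+-G_-=2\pi(1-i\omega)\,\mu'\,cb,\qquad W_+-W_-=2\pi(1-i\omega)\,\mu'\,kb .
\end{equation}
Thus the following are equivalent: $C$ vanishes on $H_{ac}$; $c=0$ $\mu_{ac}$-a.e.; and $G_+=G_-$ a.e. On the singular spectrum we use the following result \cite{poltoratski,jaksic}.

\begin{poltoratski}
Let $\mu$ be a finite positive measure on $\mathbb R$, let $\varphi\in L^1(\mu)$, and put $m(s):=\int(s-i\xi)^{-1}d\mu$. For $\mu_s$-almost every $\omega$, as $s=\pm\epsilon+i\omega$ with $\epsilon\downarrow0$,
$$
|m(s)|\to\infty\qquad\text{and}\qquad\frac1{m(s)}\int\frac{\varphi\,d\mu}{s-i\xi}\to\varphi(\omega).
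$$
\end{poltoratski}

\section{A Spectral Criterion for Convergence to the Optimal Gain}\label{section: dichotomy}

The approximate Riccati operators may be unbounded in $n$, or may fail to exist. We therefore pass to the limit in a form of \eqref{eqn: ARE} that involves only the gain. We first study the solutions of this form, and then the limits of schemes.

\subsection{Weak Solutions}

\begin{definition}
An operator $K\in\sL(H,U)$ is a \emph{weak solution} if, for all $\re s>0$,
\begin{align}
W(-\bar s)^*W(s)&=I+G(-\bar s)^*G(s),\label{eqn: weak 1}\\
W(s)^*W(s)&\ge I+G(s)^*G(s).\label{eqn: weak 2}
\end{align}
\end{definition}

Since $B^*R(s)=-(R(-\bar s)B)^*$, equation \eqref{eqn: weak 1} is equivalent to
\begin{equation}\label{eqn: weak 3}
W(s)-I=B^*R(s)\left(K^*W(s)-C^*G(s)\right).
\end{equation}
If $B$ is bounded, then \eqref{eqn: costate} and \eqref{eqn: kalman} show that $B^*\Sigma$ is a weak solution for every non-negative solution $\Sigma$ of \eqref{eqn: ARE}. On the imaginary axis, \eqref{eqn: weak 1} becomes
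\begin{equation}\label{eqn: boundary}
W_-^*W_+=I+G_-^*G_+\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lemma: rigidity}
Let $K$ be a weak solution.
\begin{enumerate}[(i)]
\item Any weak solution with the same function $W_+^*W_+$ coincides with $K$ on $H_B$.
\item $|k|=|c|$ holds $\mu_s$-almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\widetilde W$ be the return difference of the second solution. By \eqref{eqn: weak 2}, $W^{-1}$ is bounded in the right half-plane. Hence $\widetilde WW^{-1}$ has entries in $\sH^{1/2}$. Its boundary values are unitary, so it is contractive by Smirnov's maximum principle \cite{duren}. The same holds for its inverse. It is therefore unitary at every point, hence constant, and it tends to $I$ as $s\to+\infty$. Thus $\widetilde W=W$ for $\re s>0$, and by \eqref{eqn: weak 1} also for $\re s<0$. The two operators then agree on all the vectors $R(s)Bu$.

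(ii) Divide \eqref{eqn: weak 1} by $\overline{m(-\bar s)}\,m(s)$, and let $s=\epsilon+i\omega$ tend to $i\omega$. By \eqref{eqn: RB} and Poltoratski's theorem, $b^*k^*kb=b^*c^*cb$ at $\mu_s$-almost every $\omega$. Since $b(\omega)$ is surjective, $k^*k=c^*c$ at these points. Taking the trace finishes the proof.
\end{proof}

\subsection{Passage to the Limit}

\begin{lemma}\label{lemma: limit}
Let $K_n$ be gains of a scheme, and suppose that $K_n\wto K$. Then
\begin{enumerate}[(i)]
\item $K$ is a weak solution;
\item $|k|\le|c|$ holds $\mu$-almost everywhere;
\item $\ell_n\wto\log|\det W_+|^2$ weakly in $L^2(\nu)$;
\item $W_+^*W_+=I+G_+^*G_+$ a.e.\ if and only if $G_{n,+}\to G_+$ in measure;
\item if $|k|=|c|$ holds $\mu_{ac}$-almost everywhere, then $K=0$ on $H_B^\perp$ and $\norm{K_n-K}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i)--(iv), we first replace the $n$th system by $(A_n-\delta_n,B_n^{(j_n)},C_n)$. By the definition of a gain and by \eqref{eqn: regularization}, we can choose $\delta_n\downarrow0$, and then $j_n$, so that three things hold. The new systems form a scheme, $K_n$ changes by a weakly null sequence, and $G_{n,+}$ changes by a sequence that tends to zero in measure. By Lemma \ref{lemma: hardy}, $\ell_n$ then changes by a sequence that is bounded in $L^2(\nu)$ and tends to zero in measure, and hence weakly. So we may assume that all of Lemma \ref{lemma: identities} applies to each system, and that \eqref{eqn: kalman} holds on the imaginary axis.

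(i) By \eqref{eqn: resolvents}, $W_n(s)\to W(s)$ for $\re s>0$. Thus \eqref{eqn: weak 2} follows from \eqref{eqn: kalman}. Fix such an $s$ and $u\in U$, and let $p_n$ and $f_n$ be as in Lemma \ref{lemma: identities}. Then $f_n\wto f:=(K^*W(s)-C^*G(s))u$ in $H$. By \eqref{eqn: costate bound}, the $p_n$ are bounded, so $p_n\wto p$ along a subsequence. Equation \eqref{eqn: costate} can be written as
$$
p_n=R_n(1)^*\left((1+s)p_n-f_n\right),\qquad (W_n(s)-I)u=B_{0,n}^*\left((1+s)p_n-f_n\right).
$$
Both identities pass to the limit. The first gives $(s+A^*)p=f$, that is, $p=R(s)f$. The second then gives $(W(s)-I)u=B^*p$. This is \eqref{eqn: weak 3}.

(ii) By \eqref{eqn: resolvents}, $K_n\chi(R_n(1))\wto K\chi(R(1))$, and $C_n\chi(R_n(1))\to C\chi(R(1))$ in norm. Hence \eqref{eqn: gain bound} gives
$$
\int\left|\chi\left((1-i\xi)^{-1}\right)\right|^2\left(|c|^2-|k|^2\right)d\mu\ge0
$$
for every polynomial $\chi$. The map $\xi\mapsto(1-i\xi)^{-1}$ sends $\mathbb R$ injectively into a circle. By the Fej\'er--Riesz theorem, the functions $|\chi|^2$ are uniformly dense in the non-negative continuous functions on that circle. This proves (ii).

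(iii) By \eqref{eqn: kalman}, $|\det W_n|\ge1$ and $\ell_n=\log|\det W_{n,+}|^2$. By Lemma \ref{lemma: hardy}, the functions $\det W_n$ are bounded in $\sH^p$ for $p=1/(2\dim U)$. Now apply Lemma \ref{lemma: log}.

(iv) If $G_{n,+}\to G_+$ in measure, then $\ell_n\wto\ell$. By (iii), the two sides of $W_+^*W_+\ge I+G_+^*G_+$ have the same determinant, so they are equal. For the converse, consider
$$
\Theta_n:=\begin{bmatrix}W_n^{-1}\\ G_nW_n^{-1}\end{bmatrix},\qquad \Theta:=\begin{bmatrix}W^{-1}\\ GW^{-1}\end{bmatrix}.
$$
These analytic functions are contractive and $\Theta_n\to\Theta$ pointwise, so $\Theta_{n,+}\wto\Theta_+$ in $L^2(\nu)$. The values of $\Theta_{n,+}$ are isometries by \eqref{eqn: kalman}. If $W_+^*W_+=I+G_+^*G_+$, then so are those of $\Theta_+$. All the $L^2(\nu)$ norms are then equal, and the convergence is strong. Since $W_+^{-1}$ is invertible a.e., it follows that $G_{n,+}\to G_+$ in measure.

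(v) We return to the original $K_n$. By the hypothesis and Lemma \ref{lemma: rigidity}(ii), $|k|=|c|$ holds $\mu$-almost everywhere. Therefore
$$
\norm C=\norm{K|_{H_B}}\le\norm K\le\liminf\norm{K_n}\le\limsup\norm{K_n}\le\lim\norm{C_n}=\norm C .
$$
So $K$ vanishes on $H_B^\perp$. Weak convergence and convergence of the Hilbert--Schmidt norms together imply norm convergence.
\end{proof}

\subsection{Convergence of the Gains}

We can now state the first main result.

\begin{theorem}\label{theorem: dichotomy}
Let $(A,B,C)$ be a system with $A$ skew-adjoint that satisfies \eqref{eqn: assumption}. It has exactly one gain $K^0$. This gain is the unique weak solution that vanishes on $H_B^\perp$ and satisfies
\begin{equation}\label{eqn: optimal}
W_+^*W_+=I+G_+^*G_+\quad\text{a.e.}
\end{equation}
Let $K_n$ be gains of a scheme.
\begin{enumerate}[(a)]
\item $K_nz\to K^0z$ for all $z\in H_B$ if and only if $G_{n,+}\to G_+$ in measure.
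\item If $C$ vanishes on $H_{ac}$, then $\norm{K_n-K^0}\to0$.
\item If $C$ does not vanish on $H_{ac}$ and the scheme is reflecting, then no subsequence of $K_n$ converges weakly to $K^0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every gain of the exact system vanishes on $H_B^\perp$, because $\Psi$ does in \eqref{eqn: discounted gain}. Applying Lemma \ref{lemma: limit} to the constant scheme shows that it is a weak solution satisfying \eqref{eqn: optimal}. Uniqueness follows from Lemma \ref{lemma: rigidity}(i).

(a) The $K_n$ are bounded, so every subsequence has a weakly convergent subsequence. By Lemmas \ref{lemma: rigidity}(i) and \ref{lemma: limit}(iv), its limit equals $K^0$ on $H_B$ if and only if $G_{n,+}\to G_+$ in measure along it.

(b) Let $K$ be the weak limit of a subsequence. Since $c=0$ $\mu_{ac}$-a.e., Lemma \ref{lemma: limit}(ii) gives $k=0$ $\mu_{ac}$-a.e. By \eqref{eqn: jump}, $G_+=G_-$ and $W_+=W_-$, so \eqref{eqn: boundary} reduces to \eqref{eqn: optimal}. By Lemma \ref{lemma: limit}(v), $K$ vanishes on $H_B^\perp$ and the subsequence converges in norm. Hence $K=K^0$, and the whole sequence converges.

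(c) Suppose that a subsequence converges weakly to $K^0$. By (a), $G_{n,+}\to G_+$ in measure along it. Since $A_n$ has no absolutely continuous spectrum, $G_{n,-}=G_{n,+}$ a.e. These functions are bounded in $L^{1/2}(\nu)$, so $G_{n,-}\to G_+$ in $L^{1/4}(\nu)$ by Vitali's theorem. Thus $G_n$ converges in the space $\sH^{1/4}$ of the \emph{left} half-plane, to a function with boundary values $G_+$. By \eqref{eqn: resolvents}, that function is $G$. Hence $G_-=G_+$ a.e., which means that $C$ vanishes on $H_{ac}$. This is a contradiction.
\end{proof}

\section{The Limits of Single-Input Approximations}\label{section: universal}

We now find what the gains converge to in case (c). Throughout this section, $U=\mathbb C$. We may then take $H_B=L^2(\mu)$ and $b=1$, and we have $m(s)=B_0^*R(s)B_0$.

\subsection{A Quadratic Equation for the Return Difference}

For almost every $\omega$, define
$$
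\sQ(t):=t^2-\left(2+|G_+|^2+|G_-|^2\right)t+|1+G_-^*G_+|^2,\qquad \Phi^0:=1+|G_+|^2 .
$$
By the Cauchy--Schwarz inequality,
$$
\sQ(\Phi^0)=|1+G_-^*G_+|^2-(1+|G_+|^2)(1+|G_-|^2)\le0 .
$$
Equality holds only if $G_+=G_-$, and then $\Phi^0$ is a double root. Thus the roots of $\sQ$ are real. We denote the larger one by $\Phi^\sharp$. It is a continuous function of $(G_+,G_-)$, and
\begin{equation}\label{eqn: order}
\Phi^0\le\Phi^\sharp\le2+|G_+|^2+|G_-|^2,\qquad \Phi^\sharp(\omega)=\Phi^0(\omega)\iff G_+(\omega)=G_-(\omega).
\end{equation}
For any weak solution, \eqref{eqn: boundary} and \eqref{eqn: jump} give
\begin{equation}\label{eqn: quadratic}
\frac{\sQ(|W_+|^2)}{|W_+|^2}=|W_+-W_-|^2-|G_+-G_-|^2=4\pi^2(1+\omega^2)(\mu')^2\left(|k|^2-|c|^2\right).
\end{equation}

\subsection{Averaging over the Approximate Resonances}

Where $G_+\ne G_-$, the frequency response of a reflecting scheme oscillates in a way that depends on its eigenvalues. The next lemma shows that the local average of $\ell_n=\log(1+|G_{n,+}|^2)$ does not depend on them.

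\begin{lemma}\label{lemma: averaging}
Let $\Omega\subset\mathbb R$ be open. Consider a scheme in which every $A_n$ is skew-adjoint and the spectral measure of $-iA_n$ is singular on $\Omega$. Then $\ell_n\wto\log\Phi^\sharp$ weakly in $L^2(\Omega,\nu)$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to rational observations.} By \eqref{eqn: assumption}, $C$ is a norm limit of finite sums
$$
C'=\sum_jy_jB_0^*R(s_j),\qquad y_j\in Y\setminus\{0\},
$$
with distinct $s_j$ off the imaginary axis. Put $C_n':=\sum_jy_jB_{0,n}^*R_n(s_j)$. Then $C_n'\to C'$ by \eqref{eqn: resolvents}. By Lemma \ref{lemma: hardy}, $\limsup_n\norm{\ell_n-\ell_n'}_{L^2(\nu)}$ tends to zero as $C'\to C$. By the same lemma and \eqref{eqn: order}, the function $\log\Phi^\sharp$ for $C'$ stays bounded in $L^2(\nu)$ and converges in measure, hence weakly, to that for $C$. It therefore suffices to treat $C=C'$ and $C_n=C_n'$. The case of an empty sum is trivial.

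Let $m_n(s):=B_{0,n}^*R_n(s)B_{0,n}$. By \eqref{eqn: RB} and the resolvent identity, $G_n=fm_n+h_n$, where
$$
f(s):=(1-s)\sum_j\frac{y_j}{s_j-s},\qquad h_n(s):=C_nB_{0,n}-(1-s)\sum_j\frac{y_j\,m_n(s_j)}{s_j-s}.
$$
Likewise $G=fm+h$, and $h_n\to h$ uniformly on the imaginary axis. The rational function $f$ has finitely many zeros, and $\ell_n$ is bounded in $L^2(\nu)$. So it suffices to prove weak convergence on each compact interval $J\subset\Omega$ on which $f(i\omega)\ne0$.

\emph{Step 2: a local factorization.} On $J$, define $\rho:=|f|$, and define $\tau$ by
$$
\im\tau:=\frac{\re\ip{if,h}}{|f|},\qquad\re\tau:=\left(1+|h|^2-(\im\tau)^2\right)^{1/2}\ge1 .
$$
Expanding both sides shows that
\begin{equation}\label{eqn: factor}
1+|f\zeta+h|^2=|\rho\zeta+\tau|^2\qquad\forall\zeta\in i\mathbb R .
\end{equation}
Define $\tau_n$ in the same way from $h_n$, so that $\tau_n\to\tau$ uniformly on $J$. The hypothesis on $A_n$ gives $\re m_{n,+}=0$ a.e.\ on $J$. Therefore
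$$
\ell_n=2\log|\rho\,m_{n,+}+\tau_n|\quad\text{a.e.\ on }J .
$$

\emph{Step 3: the weak limit.} Fix constants $\rho_0>0$ and $\tau_0$ with $\re\tau_0\ge1$. In the right half-plane, the functions $\rho_0m_n+\tau_0$ have real part at least $1$ and converge pointwise to $\rho_0m+\tau_0$. They are bounded in $\sH^{1/2}$, since $m_n$ is the transfer function for the observation $B_{0,n}^*R_n(1)$. Lemma \ref{lemma: log} gives
$$
\log|\rho_0m_{n,+}+\tau_0|\wto\log|\rho_0m_++\tau_0| .
$$
On compact sets of such parameters, $\log|\rho_0\zeta+\tau_0|$ is Lipschitz in $(\rho_0,\tau_0)$, uniformly for $\re\zeta\ge0$. Approximating $\rho$ and $\tau$ uniformly by step functions, we conclude that $\ell_n\wto2\log|\rho m_++\tau|$ on $J$.

\emph{Step 4: identification.} Let $w_\pm:=\rho m_\pm+\tau$. By \eqref{eqn: factor}, the polynomial identity
$$
1+(h^*-\zeta f^*)(h+\zeta f)=(\bar\tau-\rho\zeta)(\tau+\rho\zeta)
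$$
holds for imaginary $\zeta$, and hence for all $\zeta$. Take $\zeta=m_+$ and use $m_-=-\overline{m_+}$. This gives $\overline{w_-}w_+=1+G_-^*G_+$. We also have $|w_+-w_-|=\rho|m_+-m_-|=|G_+-G_-|$. Consequently,
$$
|w_+|^2+|w_-|^2=2+|G_+|^2+|G_-|^2,\qquad|w_+|^2|w_-|^2=|1+G_-^*G_+|^2,
$$
so $|w_+|^2$ and $|w_-|^2$ are the roots of $\sQ$. The numbers $w_\pm$ have the same imaginary part, and their real parts are $\re\tau\pm\rho\re m_+$ with $\re m_+\ge0$. Hence $|w_+|^2=\Phi^\sharp$.
\end{proof}

\subsection{The Universal Limit}

Combining this lemma with \eqref{eqn: quadratic} gives the second main result.

\begin{theorem}\label{theorem: universal}
Let $(A,B,C)$ be a single-input system with $A$ skew-adjoint that satisfies \eqref{eqn: assumption}.
\begin{enumerate}[(a)]
\item There is exactly one weak solution $K^\sharp$ that vanishes on $H_B^\perp$ and satisfies $|W_+|^2=\Phi^\sharp$. The gains of every reflecting scheme satisfy
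$$
\lim_{n\to\infty}\|K_n-K^\sharp\|=0 .
$$
Moreover, $\|K^\sharp\|=\norm C$, and $K^\sharp=K^0$ if and only if $C$ vanishes on $H_{ac}$.
\item For any scheme, every weak cluster point of the gains satisfies $\Phi^0\le|W_+|^2\le\Phi^\sharp$ a.e.
\item For every measurable $\Phi$ with $\Phi^0\le\Phi\le\Phi^\sharp$, there is a scheme on $H_n=H$ whose gains converge weakly to a weak solution with $|W_+|^2=\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following construction. For an open set $\Omega$, let $\psi_n(\xi):=\lfloor n\xi\rfloor/n$ on $\Omega$ and $\psi_n(\xi):=\xi$ elsewhere. Put
\begin{equation}\label{eqn: rounding}
A_n^\Omega:=i\psi_n(-iA),\qquad B_n:=B,\qquad C_n:=C .
\end{equation}
Then $\|A_n^\Omega-A\|_{\sL(H)}\le1/n$ and $\norm{B_{0,n}-B_0}\le\norm{B_0}/n$. Bounded perturbations preserve admissibility \cite[Chapter 5]{tucsnak}, so this is a scheme. It satisfies the hypothesis of Lemma \ref{lemma: averaging}. For $\Omega=\mathbb R$ it is reflecting, so reflecting schemes exist.

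(a) Let $K$ be the weak limit of a subsequence of the gains of a reflecting scheme. By Lemmas \ref{lemma: limit} and \ref{lemma: averaging}, $K$ is a weak solution with $|W_+|^2=\Phi^\sharp$. By \eqref{eqn: quadratic}, $|k|=|c|$ holds $\mu_{ac}$-a.e. Lemma \ref{lemma: limit}(v) and its proof show that $K$ vanishes on $H_B^\perp$, that $\norm K=\norm C$, and that the subsequence converges in norm. By Lemma \ref{lemma: rigidity}(i), $K$ depends neither on the subsequence nor on the scheme. The last assertion follows from \eqref{eqn: order} and \eqref{eqn: jump}.

(b) The lower bound follows from \eqref{eqn: weak 2}. Lemma \ref{lemma: limit}(ii) and \eqref{eqn: quadratic} give $\sQ(|W_+|^2)\le0$, which implies the upper bound.

(c) Let $\Omega$ be a finite union of bounded open intervals, and consider \eqref{eqn: rounding}. Here
$$
G_n(s)-G(s)=\int_\Omega(1-i\xi)\left(\frac1{s-i\psi_n(\xi)}-\frac1{s-i\xi}\right)c\,d\mu ,
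$$
so $G_{n,+}\to G_+$ a.e.\ outside $\overline\Omega$. Together with Lemma \ref{lemma: averaging}, this gives
$$
\ell_n\wto1_\Omega\log\Phi^\sharp+(1-1_\Omega)\log\Phi^0 .
$$
Write $\log\Phi=\vartheta\log\Phi^\sharp+(1-\vartheta)\log\Phi^0$ with $\vartheta$ measurable and $0\le\vartheta\le1$. Choose sets $\Omega_j$ of the above kind such that $1_{\Omega_j}\to\vartheta$ in the weak* topology of $L^\infty$. By Lemma \ref{lemma: hardy}, all the functions $\ell_n$ involved lie in one ball of $L^2(\nu)$, on which the weak topology is metrizable. We can therefore choose $n_j\ge j$ so that the scheme $(A_{n_j}^{\Omega_j},B,C)$ satisfies $\ell_j\wto\log\Phi$. Its gains vanish on $H_B^\perp$ by \eqref{eqn: discounted gain}. By Lemmas \ref{lemma: limit}(iii) and \ref{lemma: rigidity}(i), they have a single weak cluster point, and it satisfies $|W_+|^2=\Phi$.
\end{proof}

\begin{remark}
The theorem determines $K^\sharp$ explicitly. In the right half-plane, its return difference is the outer function with boundary modulus $(\Phi^\sharp)^{1/2}$ and $W(+\infty)=1$. In the left half-plane it is given by \eqref{eqn: weak 1}. Finally, $K^\sharp R(s)B=W(s)-1$.
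\end{remark}

\begin{remark}
The reflecting scheme \eqref{eqn: rounding} with $\Omega=\mathbb R$ satisfies $\norm{S(t)-S_n(t)}_{\sL(H)}\le t/n$. The quantity \eqref{eqn: semigroup error} is then $\mathcal O(1/n)$, even with $Z=H$. Yet $\norm{K_n-K^0}$ tends to a positive number whenever $C$ does not vanish on $H_{ac}$.
\end{remark}

\section{Model LQR Control Problems}\label{section: models}

We apply the theory to waves on a bounded domain, to a truncated semi-infinite string, and to systems with a collocated displacement cost. We then examine what happens outside the hypotheses.

\subsection{Undamped Waves on a Bounded Domain}\label{subsection: galerkin}

\subsubsection{Problem Definition}

Let $L\ge\lambda_0>0$ be self-adjoint on a separable Hilbert space $X$. Let $V:=\mathcal D(L^{1/2})$, with the norm $\|L^{1/2}\cdot\|_X$, and let $\beta\in\sL(U,V')$. The equation $v_{tt}+Lv=\beta u$ corresponds to
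$$
H=V\times X,\qquad A(v,w)=(w,-Lv),\qquad Bu=(0,\beta u).
$$
We assume that $B$ is admissible.

\subsubsection{Galerkin Approximation}

Let $V_n\subset V$ be finite-dimensional. Denote by $\mathcal R_n$ and $P_n$ the orthogonal projections onto $V_n$ in $V$ and in $X$, and assume that the Ritz projections $\mathcal R_n$ converge strongly to the identity in $V$. Let $L_n$ and $\beta_n$ be the Galerkin restrictions of $L$ and $\beta$, and let $\pi_n:=(\mathcal R_n,P_n)$. On $H_n=V_n\times V_n$, define
\begin{equation}\label{eqn: galerkin}
A_n(v,w)=(w,-L_nv-\gamma_nw),\qquad B_nu=(0,\beta_nu),\qquad C_n=C\pi_n,
\end{equation}
where $\gamma_n\ge0$ and $\gamma_n\to0$.

This is a scheme. Indeed, for $\gamma_n=0$ we have $A_n^{-1}=\pi_nA^{-1}\pi_n$ and $A_n^{-1}B_n=\pi_nA^{-1}B$. The first identity gives $R_n(1)\to R(1)$ strongly, and the Trotter--Kato theorem gives convergence of the semigroups. The second gives $B_{0,n}=(R_n(1)-I)A_n^{-1}B_n\to B_0$. The damping term is a dissipative perturbation of norm at most $\gamma_n$, and it does not affect these limits.

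If $V$ is compactly embedded in $X$, then $H_{ac}=\{0\}$, and Theorem \ref{theorem: dichotomy}(b) yields the following.

\begin{corollary}
Let $V$ be compactly embedded in $X$, let $B$ be admissible, and assume \eqref{eqn: assumption}. Then the gains of \eqref{eqn: galerkin} converge in norm to the optimal gain of the undamped system.
\end{corollary}

No relation between $\gamma_n$ and the mesh size is needed, and $\gamma_n=0$ is allowed. For example, consider a string that is clamped at one end and forced at the other. Every eigenvalue is simple and controllable, so $H_B=H$. For any bounded $C$ of finite rank, standard finite elements therefore give convergent gains, without filtering or numerical viscosity.

\subsection{A Truncated Weakly Damped String}\label{subsection: string}

\subsubsection{Problem Definition}

Let $\beta,q\in L^2(0,\infty)$ be real, non-zero and compactly supported. Consider
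$$
v_{tt}=v_{xx}+\beta(x)u(t)\quad\text{for }x>0,\qquad v(0,t)=0,\qquad C(v,w)=\int_0^\infty qv\,dx ,
$$
where $w=v_t$ and $\norm{(v,w)}_H^2=\int_0^\infty(|v_x|^2+|w|^2)\,dx$. After odd extension of $v$ and $w$, the map $(v,w)\mapsto(v_x+w)/\sqrt2$ identifies $S(t)$ with translation on $L^2(\mathbb R)$. It maps $B$ and $C^*$ to non-zero functions of compact support. Thus $H_{ac}=H_B=H$, and $u=0$ has finite cost for every initial state.

Define the entire function
$$
\Gamma(\lambda):=\iint q(x)\beta(y)\,\frac{\sinh(\lambda\min\{x,y\})}{\lambda}\,e^{-\lambda\max\{x,y\}}\,dx\,dy .
$$
Then $G_\pm(\omega)=\Gamma(\pm i\omega)$ and $G_-=\overline{G_+}$. By \eqref{eqn: jump} and analyticity, $\im G_+$ vanishes only on a discrete set.

\subsubsection{Approximation by Truncation}

Clamp the string at $x=D_n$, where $D_n\to\infty$, and add the damping term $\gamma_nv_t$, where $\gamma_n\ge0$ and $\gamma_n\to0$. By finite speed of propagation, this is a scheme. Its limit depends on how strongly a wave is damped during one round trip.

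\begin{proposition}\label{proposition: string}
Suppose that $e^{-\gamma_nD_n}\to r\in[0,1]$. Then the gains converge weakly to the weak solution for which $\Phi=|W_+|^2$ satisfies
\begin{equation}\label{eqn: crossover}
(\Phi-\Phi^0)(\Phi-r^2\Phi^0)=4r^2(\im G_+)^2,\qquad\Phi\ge\Phi^0 .
\end{equation}
The limit is the optimal gain if and only if $r=0$. For $r=1$ it is $K^\sharp$, and the convergence is in norm.
\end{proposition}

\begin{proof}
For large $n$, the Green's function of the interval gives
\begin{equation}\label{eqn: green}
G_n(s)=\frac{\Gamma(\lambda)-\theta\,\Gamma(-\lambda)}{1-\theta},\qquad\lambda=s\sqrt{1+\gamma_n/s},\qquad\theta=e^{-2\lambda D_n}.
\end{equation}
At $s=i\omega$ we have $\lambda=i\omega+\gamma_n/2+\mathcal O(\gamma_n^2)$, locally uniformly for $\omega\ne0$. Hence $\theta-re^{-2i\omega D_n}\to0$. It follows that $\ell_n-F(\omega,re^{-2i\omega D_n})\to0$ in measure, where
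$$
F(\omega,\theta):=\log\left(|1-\theta|^2+|G_+-\theta G_-|^2\right)-\log|1-\theta|^2 .
$$
The first term is continuous wherever $\im G_+\ne0$. The second is square integrable on the circle $|\theta|=r$, with mean zero. Since $\ell_n$ is bounded in $L^2(\nu)$, periodic averaging shows that it converges weakly to the mean of $F(\omega,\cdot)$ over that circle.

The argument of the first logarithm has the form $a-2d\cos\phi$, with
$$
a=(1+r^2)\Phi^0,\qquad d^2=r^2|1+G_+^2|^2=r^2\left((\Phi^0)^2-4(\im G_+)^2\right).
$$
By Jensen's formula, the mean is $\log\Phi$, where $\Phi$ is the larger root of $\Phi^2-a\Phi+d^2=0$. This is \eqref{eqn: crossover}. Weak convergence of the gains follows from Lemmas \ref{lemma: limit}(iii) and \ref{lemma: rigidity}(i). By \eqref{eqn: crossover}, $\Phi=\Phi^0$ a.e.\ exactly when $r=0$. For $r=1$ we have $\Phi=\Phi^\sharp$, and \eqref{eqn: quadratic} and Lemma \ref{lemma: limit}(v) give norm convergence.
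\end{proof}

For the undamped truncation, the limit thus satisfies $|W_+|^2=1+|G_+|^2+2|\im G_+|$. The discrepancy can be large. If $C$ is replaced by $\epsilon C$, then $\norm{K^0}=\mathcal O(\epsilon^2)$, because the cost of $u=0$ is of that order. On the other hand, $\|K^\sharp\|=\epsilon\norm C$.

\subsection{Optimal Rates for a Collocated Displacement Cost}

\subsubsection{Problem Definition}

We return to \S\ref{subsection: galerkin} with $\gamma_n=0$, without assuming that $V$ is compactly embedded. Any finite number of inputs is allowed. We take
\begin{equation}\label{eqn: collocated}
\beta\in\sL(U,X),\qquad Y=U,\qquad C(v,w)=\beta^*v .
\end{equation}
Up to scaling, this is the structure of the wave experiment in \cite{cheung}, with the damping removed.

Let $r(s):=(s^2+L)^{-1}\beta$, so that $R(s)B=(r(s),s\,r(s))$ and $G(s)=\beta^*r(s)$. Let $X_\beta$ be the smallest subspace that reduces $L$ and contains the range of $\beta$. Combining the values at $s$ and $-s$ shows that $H_B=(V\cap X_\beta)\times X_\beta$. Hence \eqref{eqn: assumption} holds automatically.

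We apply the formula $\Lambda^{1/2}v=\frac2\pi\int_0^\infty\Lambda(t^2+\Lambda)^{-1}v\,dt$, valid for maximal accretive $\Lambda$ and $v\in\mathcal D(\Lambda)$ \cite[\S V.3.11]{kato}, to $L$ and to $L+i\beta\beta^*$. Since $G(t)\ge0$ for real $t$, and
$$
(t^2+L)^{-1}-(t^2+L+i\beta\beta^*)^{-1}=i\,r(t)(I+iG(t))^{-1}r(t)^*,
$$
we obtain $(L+i\beta\beta^*)^{1/2}=M+iN$ with domain $V$. Here $M:=L^{1/2}+T$, and
\begin{equation}\label{eqn: TN}
T:=\frac2\pi\int_0^\infty t^2\,r\,G(I+G^2)^{-1}r^*\,dt,\qquad N:=\frac2\pi\int_0^\infty t^2\,r\,(I+G^2)^{-1}r^*\,dt
\end{equation}
are bounded and non-negative on $X$. Define the functional gains
\begin{equation}\label{eqn: kappa}
\kappa_2:=M^{-1}\beta,\qquad\kappa_1:=N\kappa_2,\qquad \widehat K(v,w):=\kappa_1^*v+\kappa_2^*w,
\end{equation}
where the adjoints are taken in $X$.

\begin{lemma}\label{lemma: explicit}
For $z=(v,w)$, let $p:=M^{-1}(w+Nv)$. The form $\ip{\Sigma z,z}_H:=\ip{Mv,v}_X+\ip{Mp,p}_X$ defines a bounded non-negative solution of \eqref{eqn: ARE}, and $B^*\Sigma=\widehat K$. If $L$ has no absolutely continuous spectrum, then $\widehat K=K^0$.
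\end{lemma}

\begin{proof}
Boundedness and positivity are clear, and $B^*\Sigma z=\beta^*p=\widehat Kz$. The identities $(M\pm iN)^2=L\pm i\beta\beta^*$ give $M^2-N^2=L$ and $MN+NM=\beta\beta^*$ as forms on $V$. For $z\in\mathcal D(A)$, substituting $w=Mp-Nv$ gives
$$
\begin{aligned}
2\re\ip{\Sigma z,Az}_H&=2\re\left(\ip{Mv,w}+\ip{Nw-Lv,p}\right)\\
&=2\re\left(\ip{Mv,Mp}-\ip{Nv,Np}-\ip{Lv,p}\right)+2\re\ip{Mp,Np}-2\re\ip{Mv,Nv}\\
&=|\beta^*p|^2-|\beta^*v|^2 .
\end{aligned}
$$
This is \eqref{eqn: ARE}, so $\widehat K$ is a weak solution. It vanishes on $H_B^\perp$, because $X_\beta$ reduces $M$ and $N$. The operator $A$ is unitarily equivalent to $iL^{1/2}\oplus(-iL^{1/2})$. If $L$ has no absolutely continuous spectrum, then $\mu'=0$, and \eqref{eqn: boundary} reduces to \eqref{eqn: optimal}. Theorem \ref{theorem: dichotomy} gives $\widehat K=K^0$.
\end{proof}

\subsubsection{Approximation Error}

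Lemma \ref{lemma: explicit} applies to each Galerkin system. Its gain is therefore given by \eqref{eqn: TN} and \eqref{eqn: kappa}, with $L_n$ and $\beta_n=P_n\beta$ in place of $L$ and $\beta$. We denote its functional gains by $\kappa_{1,n}$ and $\kappa_{2,n}$.

\begin{theorem}\label{theorem: rates}
Assume \eqref{eqn: collocated} and $\gamma_n=0$. Let $Z$ be a Banach space, continuously embedded in $V$, that contains the range of $\beta$ and satisfies
$$
\norm{(t^2+L)^{-1}}_{\sL(Z)}\le\frac{c_Z}{1+t^2}\qquad\forall t\ge0 .
$$
Put $\epsilon_n:=\norm{I-\mathcal R_n}_{\sL(Z,X)}$. Then, for all $n$,
$$
\norm{\kappa_1-\kappa_{1,n}}_{\sL(U,X)}+\norm{\kappa_2-\kappa_{2,n}}_{\sL(U,X)}\le c_*\,\epsilon_n ,
$$
where $c_*$ depends only on $\lambda_0$, $c_Z$, $\dim U$, and the norms of $\beta$ in $\sL(U,Z)$ and $\sL(U,X)$. If $\epsilon_n\to0$, then the limit $\widehat K$ is the optimal gain if and only if $\beta^*$ vanishes on the absolutely continuous subspace of $L$.
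\end{theorem}

\begin{proof}
The constants implied by $\lesssim$ have the stated dependence. For $f\in Z$, let $y=(t^2+L)^{-1}f$ and $y_n=(t^2+L_n)^{-1}P_nf$. Since $L_n\mathcal R_ny=P_nLy$, we have
$$
(t^2+L_n)(\mathcal R_ny-y_n)=t^2P_n(\mathcal R_ny-y).
$$
Therefore
\begin{equation}\label{eqn: elliptic}
\norm{y-y_n}_X\le2\norm{y-\mathcal R_ny}_X\le\frac{2c_Z\epsilon_n}{1+t^2}\norm f_Z .
\end{equation}
Integrating in $t$ and using $L^{-1/2}=\frac2\pi\int_0^\infty(t^2+L)^{-1}dt$ gives
\begin{equation}\label{eqn: root}
\|L^{-1/2}-L_n^{-1/2}P_n\|_{\sL(Z,X)}\le2c_Z\epsilon_n .
\end{equation}

By \eqref{eqn: elliptic}, $\norm{r-r_n}+|G-G_n|\lesssim\epsilon_n(1+t^2)^{-1}$. We also have $\norm r+\norm{r_n}\lesssim(1+t^2)^{-1}$, and the matrices $(I+iG)^{-1}$ and $(I+iG_n)^{-1}$ are contractions. The integrands for $T+iN$ and $T_n+iN_n$ therefore differ by at most a constant times $\epsilon_nt^2(1+t^2)^{-2}$. Hence
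\begin{equation}\label{eqn: TN error}
\norm{T-T_n}_{\sL(X)}+\norm{N-N_n}_{\sL(X)}\lesssim\epsilon_n .
\end{equation}
The same integrals show that these four operators are uniformly bounded on $X$, and that $\norm T_{\sL(X,Z)}\lesssim1$.

Now $\kappa_2=L^{-1/2}f$ with $f:=\beta-T\kappa_2$, and $\norm f_{\sL(U,Z)}\lesssim1$. Put $\tilde\kappa:=L_n^{-1/2}P_nf$. By \eqref{eqn: root}, $\norm{\kappa_2-\tilde\kappa}\lesssim\epsilon_n$. Moreover,
$$
M_n(\tilde\kappa-\kappa_{2,n})=P_n(T_n\tilde\kappa-T\kappa_2),
$$
and $M_n\ge\lambda_0^{1/2}$. By \eqref{eqn: TN error}, $\norm{\tilde\kappa-\kappa_{2,n}}\lesssim\epsilon_n$. This proves the bound for $\kappa_2$. The bound for $\kappa_1=N\kappa_2$ follows from \eqref{eqn: TN error}.

If $\epsilon_n\to0$, then $K_n(v,w)=\kappa_{1,n}^*\mathcal R_nv+\kappa_{2,n}^*w$ converges to $\widehat K(v,w)$. The scheme is reflecting, and $C$ vanishes on $H_{ac}$ exactly when $\beta^*$ vanishes on the absolutely continuous subspace of $L$. The last claim follows from Theorem \ref{theorem: dichotomy}(b) and (c).
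\end{proof}

We give two examples with Lagrange elements of degree $k$ on shape-regular meshes of size $h_n\to0$.

First, let $L=-\partial_x^2$ on $(-1,1)$ with Dirichlet conditions, and let $\beta$ take values in $Z=\mathcal D(L^{(k+1)/2})$. The bump function used in \cite{cheung} lies in this space for every $k$. The standard Ritz estimate gives $\epsilon_n=\mathcal O(h_n^{k+1})$. With no damping at all, the functional gains thus converge to the optimal ones at order $k+1$ in $L^2\times L^2$.

Second, let $L=1-\Delta$ on $\mathbb R^d$ with $d\le3$, and let $\beta\ne0$ be a smooth function of compact support. Use finite elements on the cube $(-D_n,D_n)^d$ with Dirichlet conditions, where $D_n\to\infty$. Let $Z$ have the norm $\sum_{|\alpha|\le k+1}\|e^{|x|/2}\partial^\alpha v\|_{L^2}$. The resolvent bound follows from Young's inequality and the exponential decay of the kernel of $(t^2+L)^{-1}$. A cutoff near the boundary and the Aubin--Nitsche estimate on the cube give $\epsilon_n=\mathcal O(h_n^{k+1}+e^{-D_n/2})$. A convergence study would therefore show the optimal order, with an exponentially small truncation error. But $L$ has purely absolutely continuous spectrum, so the limit is not the optimal gain. It comes from a bounded non-negative solution of \eqref{eqn: ARE} that is not the smallest one.

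\subsection{Violation of the Hypotheses}

Assumption \eqref{eqn: assumption} cannot be dropped, even in finite dimensions. On $H=\mathbb C^2$, take
$$
A=0,\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},\qquad A_n=\begin{bmatrix}0&-\eta_n\\ \eta_n&0\end{bmatrix},
$$
with $\eta_n\ne0$ real and $\eta_n\to0$. For $K_n=(k_1,k_2)$, the diagonal entries of \eqref{eqn: ARE} read $k_1^2=2\eta_nk_2$ and $k_2^2+2\eta_nk_2=1$. The reflecting schemes $\eta_n=\pm1/n$ therefore have the different limits $(0,\pm1)$.

With two inputs, the limit of a reflecting scheme can depend on the scheme. Take two copies of the string in \S\ref{subsection: string}, each with its own input, and observe only the first. Let $G_n^D$ be given by \eqref{eqn: green} with $\gamma_n=0$. Let $G_n^N$ be the same expression with $-\theta$ in place of $\theta$, which corresponds to a free end. If both strings are clamped at $D_n$, then $\ell_n=\log(1+|G_n^D|^2)$. If they are instead joined to each other at $D_n$, then their sum has a free end and their difference has a clamped end. In that case,
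$$
G_n=\tfrac12\left(G_n^N+G_n^D,\ G_n^N-G_n^D\right),\qquad\ell_n=\log\left(1+\tfrac12|G_n^D|^2+\tfrac12|G_n^N|^2\right).
$$
As in Proposition \ref{proposition: string}, the weak limits of $\ell_n$ are the means over $|\theta|=1$. The functions $\log(1+|G^D|^2)$ and $\log(1+|G^N|^2)$ have the same mean, but they differ near $\theta=1$ when $\im G_+\ne0$. By strict concavity of the logarithm, the second weak limit is strictly larger than the first almost everywhere. By Lemma \ref{lemma: limit}(iii), the gains of the two schemes have no common weak cluster point.

\section{Conclusion}

For conservative systems with finitely many inputs and outputs that satisfy \eqref{eqn: assumption}, the convergence of approximate gains is decided by the spectrum that the observation sees. If that spectrum is singular, every consistent contractive scheme converges to the optimal gain, with no stabilizability assumption. If it has an absolutely continuous part, reflecting schemes never do. For a single input they converge instead to an explicit gain that does not depend on the scheme, and general contractive schemes attain every return difference between the two. For the truncated string, the optimal gain is recovered exactly when waves are damped out before they return.

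Several questions remain open. We have not described the set of limits for more than one input. Our error estimate covers only the undamped problem with a collocated displacement cost. In particular, we have not proved a rate that is uniform in a small positive damping coefficient, which a complete explanation of the experiment in \cite{cheung} would require.

\begin{thebibliography}{99}

\bibitem{aizenman} M. Aizenman and S. Warzel, On the ubiquity of the Cauchy distribution in spectral problems, \emph{Probab. Theory Related Fields} 163 (2015), 61--87.

\bibitem{balakrishnan} A. V. Balakrishnan, Compensator design for stability enhancement with collocated controllers, \emph{IEEE Trans. Automat. Control} 36 (1991), 994--1007.

\bibitem{banksitowang} H. T. Banks, K. Ito and C. Wang, Exponentially stable approximations of weakly damped wave equations, in \emph{Estimation and Control of Distributed Parameter Systems}, Birkh\"auser, 1991, 1--33.

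\bibitem{bankskunisch} H. T. Banks and K. Kunisch, The linear regulator problem for parabolic systems, \emph{SIAM J. Control Optim.} 22 (1984), 684--698.

\bibitem{burnscheung} J. A. Burns and J. Cheung, Optimal convergence rates for Galerkin approximation of operator Riccati equations, \emph{Numer. Methods Partial Differential Equations} 38 (2022).

\bibitem{cheung} J. Cheung, On the approximation of operator-valued Riccati equations in Hilbert spaces, arXiv:2308.10130.

\bibitem{strings} R. Curtain, O. Iftime and H. Zwart, A comparison between LQR control for a long string of SISO systems and LQR control of the infinite spatially invariant version, \emph{Automatica} 46 (2010), 1604--1615.

\bibitem{curtain} R. F. Curtain and H. Zwart, \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}, Springer, 1995.

\bibitem{duren} P. L. Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.

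\bibitem{gibson79} J. S. Gibson, The Riccati integral equations for optimal control problems on Hilbert spaces, \emph{SIAM J. Control Optim.} 17 (1979), 537--565.

\bibitem{gibson80} J. S. Gibson, A note on stabilization of infinite dimensional linear oscillators by compact linear feedback, \emph{SIAM J. Control Optim.} 18 (1980), 311--316.

\bibitem{hanks} B. R. Hanks and R. E. Skelton, Closed-form solutions for linear regulator design of mechanical systems including optimal weighting matrix selection, NASA Technical Memorandum 104052, 1991.

\bibitem{hastir} A. Hastir and B. Jacob, LQ optimal control for infinite-dimensional passive systems, arXiv:2506.03882.

\bibitem{infante} J. A. Infante and E. Zuazua, Boundary observability for the space semi-discretizations of the 1-D wave equation, \emph{M2AN Math. Model. Numer. Anal.} 33 (1999), 407--438.

\bibitem{ito} K. Ito, Strong convergence and convergence rates of approximating solutions for algebraic Riccati equations in Hilbert spaces, in \emph{Distributed Parameter Systems}, Springer, 1987.

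\bibitem{jaksic} V. Jak\v si\'c and Y. Last, A new proof of Poltoratskii's theorem, \emph{J. Funct. Anal.} 215 (2004), 103--110.

\bibitem{kalman} R. E. Kalman, When is a linear control system optimal?, \emph{J. Basic Eng.} 86 (1964), 51--60.

\bibitem{kappelsalamon} F. Kappel and D. Salamon, An approximation theorem for the algebraic Riccati equation, \emph{SIAM J. Control Optim.} 28 (1990), 1136--1147.

\bibitem{kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{kroller} M. Kroller and K. Kunisch, Convergence rates for the feedback operators arising in the linear quadratic regulator problem governed by parabolic equations, \emph{SIAM J. Numer. Anal.} 28 (1991), 1350--1385.

\bibitem{lasiecka} I. Lasiecka and R. Triggiani, \emph{Control Theory for Partial Differential Equations: Continuous and Approximation Theories}, Cambridge University Press, 2000.

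\bibitem{macmartin} D. G. MacMartin and S. R. Hall, Control of uncertain structures using an $H_\infty$ power flow approach, \emph{J. Guidance Control Dynam.} 14 (1991), 521--530.

\bibitem{oostveen} J. C. Oostveen, R. F. Curtain and K. Ito, An approximation theory for strongly stabilizing solutions to the operator LQ Riccati equation, \emph{SIAM J. Control Optim.} 38 (2000), 1909--1937.

\bibitem{poltoratski} A. G. Poltoratski, The boundary behavior of pseudocontinuable functions, \emph{St. Petersburg Math. J.} 5 (1994), 389--406.

\bibitem{ramdani} K. Ramdani, T. Takahashi and M. Tucsnak, Uniformly exponentially stable approximations for a class of second order evolution equations: application to LQR problems, \emph{ESAIM Control Optim. Calc. Var.} 13 (2007), 503--527.

\bibitem{nagy} B. Sz.-Nagy and C. Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}, North-Holland, 1970.

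\bibitem{trelat} E. Tr\'elat, Stabilization of semilinear PDE's, and uniform decay under discretization, arXiv:1506.05883.

\bibitem{tucsnak} M. Tucsnak and G. Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.

\bibitem{weiss} M. Weiss and G. Weiss, Optimal control of stable weakly regular linear systems, \emph{Math. Control Signals Systems} 10 (1997), 287--330.

\bibitem{zwart} H. Zwart, K. A. Morris and O. V. Iftime, Optimal linear-quadratic control of asymptotically stabilizable systems using approximations, \emph{Systems Control Lett.} 146 (2020).

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{section: appendix}

This appendix collects three auxiliary results. None of them requires $A$ to be skew-adjoint.

\begin{lemma}\label{lemma: trace}
Let $A$ generate a contraction semigroup. Let $\Pi\ge0$ be of trace class, and let $F$ be self-adjoint and of finite rank. If $2\re\ip{\Pi z,Az}=\ip{Fz,z}$ for all $z\in\mathcal D(A)$, then $\tr F\le0$.
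\end{lemma}

\begin{proof}
Integration along trajectories gives $S^*(t)\Pi S(t)-\Pi=\int_0^tS^*(\sigma)FS(\sigma)\,d\sigma$. The trace of the left-hand side is non-positive, since $S(t)$ is a contraction. The trace of the integrand is continuous in $\sigma$. Divide by $t$ and let $t\downarrow0$.
\end{proof}

\begin{lemma}\label{lemma: hardy}
For every system, the entries of $G$ belong to $\sH^{1/2}$, and
$$
\int|G_+|^{1/2}d\nu\le c_0\left(\norm C\norm{B_0}\right)^{1/2},
$$
where $c_0$ depends only on $\dim U$ and $\dim Y$. If $A$ is skew-adjoint, the same holds in the left half-plane. For any two systems,
\begin{equation}\label{eqn: log difference}
|\ell-\ell'|\le8\dim U\,|G_+-G_+'|^{1/4}.
\end{equation}
In particular, if they differ only in the observation, then $\norm{\ell-\ell'}_{L^2(\nu)}$ is at most a constant times $(\norm{C-C'}\norm{B_0})^{1/4}$. The choice $C'=0$ bounds $\norm\ell_{L^2(\nu)}$.
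\end{lemma}

\begin{proof}
A contraction semigroup is the compression of a unitary group \cite{nagy}. By \eqref{eqn: RB} and the spectral theorem for that group,
$$
G(s)=\int\frac{1-i\xi}{s-i\xi}\,d\sigma(\xi),
$$
where the entries of the matrix measure $\sigma$ have total variation at most $\norm C\norm{B_0}$. With $\zeta=(1-s)/(1+s)$ and $\eta=(1-i\xi)/(1+i\xi)$, the kernel equals
$$
\frac{1+\zeta}{1-\bar\eta\zeta}=-\eta\,\frac{1+\zeta^{-1}}{1-\eta\zeta^{-1}} .
$$
By Smirnov's theorem \cite[Chapter 3]{duren}, the Cauchy transform of a measure on the unit circle lies in $H^{1/2}$, with norm at most a constant times the total variation. This proves the first bound in both half-planes.

For $u\in U$, we have $|u|^2+|G_+u|^2\le(1+|G_+-G_+'|)^2(|u|^2+|G_+'u|^2)$, and the same with the two systems exchanged. Hence $|\ell-\ell'|\le2\dim U\log(1+|G_+-G_+'|)$. Since $\log(1+t)\le4t^{1/4}$, this gives \eqref{eqn: log difference}. The last claims follow by applying the first bound to $C-C'$.
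\end{proof}

\begin{lemma}\label{lemma: log}
Let $F_n$ be bounded in $\sH^p$ for some $p>0$. Suppose that $|F_n|\ge1$ and $F_n\to F$ pointwise in the right half-plane. Then $\log|F_{n,+}|\wto\log|F_+|$ weakly in $L^2(\nu)$.
\end{lemma}

\begin{proof}
The functions $F_n$ and $F$ lie in $\sH^p$ and have bounded reciprocals, so they are outer. Thus $\log|F_n|$ and $\log|F|$ are the Poisson integrals of their boundary values. The boundary values are bounded in $L^2(\nu)$, because $0\le\log|F_{n,+}|\le\frac2p|F_{n,+}|^{p/2}$. Any weak cluster point of them has the Poisson integral $\log|F|$, and therefore equals $\log|F_+|$.
\end{proof}

\end{document}
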